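# Learning Johnson–Lindenstrauss Embeddings Continuously Takes About $n/k$ Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

A Johnson–Lindenstrauss (JL) matrix can be drawn at random or learned from the data. A fixed number of gradient steps on a smooth objective produces a matrix that depends continuously on the data. We ask how many runs of a continuous procedure are needed if, on every data set, one of them must have distortion at most $\varepsilon$.

We determine the answer up to polylogarithmic factors. For $n$ points in $\mathbb R^d$, the least target dimension reachable with $m\le n$ continuous runs lies between $\min\{d,\lfloor n/m\rfloor\}$ and $\min\{d,(n/m)(\varepsilon^{-1}\log n)^{O(1)}\}$. This holds both for preserving norms and for preserving all pairwise distances. For distances, the lower bound applies even to nonlinear embeddings, while the upper bound is attained by matrices.

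Thus about $n/k$ restarts are necessary and sufficient for dimension $k$. In contrast, gradient descent on a norm-distortion loss from data-independent initializations needs about $nd/k$ restarts, as many as random projection without training.

## 1 Introduction

Low-dimensional embeddings are obtained in two ways. The JL lemma [JL84] draws a matrix without looking at the data. Machine learning fits the matrix to the data, usually by gradient descent.

Tsikouras, Caramanis and Tzamos [TCT24] connected the two. They exhibited bad local minima of the maximum distortion and proposed optimizing over Gaussian *solution samplers* $N(\mathbf M,\sigma^2)$ instead. Their deterministic second-order method shrinks the variance until the mean can be used on its own.

That method has discontinuous steps: it branches on the size of the gradient, and it selects an eigenvector of the Hessian. Ordinary training has neither step. Once the random seed and the number of iterations are fixed, its output is a continuous function of the data, and the usual remedy for a bad run is to restart with another seed. This suggests the following question.

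> *How many continuous runs are needed so that, on every data set, one of them returns a low-distortion matrix?*

We allow each run to be an arbitrary continuous function, so the answer does not depend on a choice of objective, optimizer or architecture.

**Contributions and Road Map.**

**Step 1:** We first show that few runs cannot work. The obstruction is topological, so no change of objective removes it.

**Theorem (informal version of Theorem 1).** *If $k<d$ and $m(k+1)\le n$, then any $m$ continuous runs fail together on some data set: each of them maps a data point to zero. If the runs ignore the signs of the data points, as distortion losses do, this happens for $m$ up to about $nd/k$.*

**Step 2:** The main work is to show that the first bound is the true one. A data set has about $nd$ degrees of freedom, and spoiling a random matrix uses about $k$ of them, which suggests the answer $nd/k$. We avoid this by splitting the data into spectral scales. At scale $s$ we compress the data continuously to about $ns$ parameters, and we arrange that spoiling a run costs about $sk$ of them. The ratio is $n/k$ at every scale.

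**Step 3:** We combine the scales by a sequence of convex programs, which preserves continuity.

**Theorem (informal version of Theorem 2).** *For every $m\le n$ there are $m$ continuous runs with target dimension $(n/m)\,\mathrm{poly}(\varepsilon^{-1}\log n)$ such that, on every data set, most of them have distortion at most $\varepsilon$.*

## 2 Related Work and Alternative Approaches

Without a continuity requirement, the optimal JL dimension is known up to constants [LN17, AK17, Jai26]. The sampler approach of [TCT24] was extended to other problems in [TPMT25]. Neither paper considers how the output depends on the data.

**Derandomization.** The method of conditional expectations finds JL matrices deterministically [EIO02], with many data-dependent branches. Oblivious constructions with short seeds [KMN11] are lists of constant runs in our terminology. A standard net argument, recalled in Appendix A.2, gives such lists of length about $nd/k$. This is the best earlier bound we know for our question, and Theorem 2 removes its factor $d$.

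**Topological lower bounds.** Counting the continuous pieces of an algorithm goes back to Smale [Sma87]. Related obstructions appear for canonicalization in equivariant learning [DLS24] and for list replicability [CMY23]. It is classical that a fixed continuous map into a lower dimension has large fibers [LLP16]. That fact does not cover our setting, where the map is chosen after seeing the points. We use the Borsuk–Ulam theorem for products of spheres [FH88, Ram96].

**Continuous compression.** Cohen, DeVore, Petrova and Wojtaszczyk [CDPW22] combine the JL lemma with Kirszbraun's theorem to encode a subset of Hilbert space continuously, with as many parameters as its metric entropy. We need the maximum norm, where their general bounds lose polynomial factors. Lemma 2 therefore applies their construction repeatedly through the Mazur map. Shrinking a radius by repeated use of that map is an idea from the theory of $\ell_p$ metrics [NR25, KPS25]. Our last step is the multiplicative weights method [AHK12].

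## 3 Preliminaries and Notation

We treat two problems, with $n\ge2$.

- In the **norm problem**, the setting of [TCT24], a data set is an ordered tuple of $n$ unit vectors in $\mathbb R^d$. These are its *test vectors*.
- In the **distance problem**, a data set is a tuple of distinct points $\pi_0,\dots,\pi_n\in\mathbb R^d$. Its test vectors are $(\pi_i-\pi_l)/\|\pi_i-\pi_l\|$ for $i<l$.

In both cases the *test matrix* $X$ has the test vectors $x_1,\dots,x_N$ as rows, where $n\le N\le n^2$. The distortion of $A\in\mathbb R^{k\times d}$ is
$$h_X(A)=\max_i\big|\|Ax_i\|^2-1\big|.$$

**Definition 1.** A *rule* is a continuous map from data sets to $\mathbb R^{k\times d}$. A list of rules *achieves distortion $\varepsilon$* if, on every data set, some rule in the list returns a matrix with $h_X\le\varepsilon$. A rule for the norm problem is *sign-blind* if its output is unchanged when any $x_i$ is replaced by $-x_i$.

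For example, take an objective whose gradient is jointly continuous in the parameters and the data, and an initialization that is continuous in the data. Any fixed schedule of gradient steps then defines a rule. It is sign-blind if the initialization is constant and the objective is even in each $x_i$. The objectives of [TCT24] have this symmetry.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the entrywise $\ell_q$ norm. For a probability vector $p\in\mathbb R^N$, let $P=\operatorname{diag}(p)$. The rows of matrices $U,V$ are $u_i,v_i$. The letter $C$ denotes absolute constants that may change between occurrences, and $\delta>0$ is always below a sufficiently small absolute constant.

## 4 The Main Results

We follow the three steps of the introduction. Proofs that are only sketched here are given in full in the appendix.

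**Step 1: Few runs fail.**

**Theorem 1.** *Let $m\ge 1$ and $1\le k<d$.*

*(a) If $m(k+1)\le n$, then for any $m$ rules for the norm problem there is a data set on which each returned matrix maps some data point to zero.*

*(b) If $m(k+1)\le n$, then no $m$ rules for the distance problem achieve distortion $1/4$. This holds even if a rule may return arbitrary image points $y_0,\dots,y_n\in\mathbb R^k$, depending continuously on the data.*

*(c) For sign-blind rules, the conclusion of (a) holds whenever $k\lceil m/n\rceil<d$.*

**Proof sketch:** A unit vector cannot be chosen continuously from each line in $\mathbb R^{k+1}$. However, we can choose $k+1$ unit vectors continuously so that at least one of them lies on the line. We devote one such group to each rule. The Borsuk–Ulam theorem then places every line in the kernel of its rule simultaneously. See Appendix A.2. ∎

For $m=1$, part (a) is exact. Dimension $d$ is trivial, and dimension $n$ is achieved by $A=(XX^\top+\varepsilon I)^{-1/2}X$. Part (c) is matched by untrained random matrices, up to a factor $O(\varepsilon^{-2}\log(2md/\varepsilon))$ in the dimension (Appendix A.2).

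The theorem also shows that a discontinuous step is essential to the variance reduction of [TCT24].

**Corollary 1.** *Let $k<\min\{n,d\}$ and $\varepsilon<1$. Suppose $\mathbf M(X)$ is continuous and that, for every data set of the norm problem, $A\sim N(\mathbf M(X),\sigma^2(X))$ satisfies $h_X(A/\sqrt k)\le\varepsilon$ with probability at least $1/2$. Then $\sigma^2(X)\ge1-\varepsilon$ for some $X$.*

*Proof.* Choose $X$ and $i$ with $\mathbf M(X)x_i=0$. Then $\|Ax_i\|^2$ is distributed as $\sigma^2\chi^2_k$, and the median of $\chi_k^2$ is below $k$. ∎

**Step 2: One spectral scale.**

**Step 2A.** We begin by counting data sets up to accuracy $\alpha$. Let $\mathcal K$ be the set of Gram matrices $XX^\top$ arising in the problem under consideration.

**Lemma 1.** *For $0<\alpha<1$ there is a family $\mathcal V_\alpha$ of matrices with $N$ unit rows, with $\log|\mathcal V_\alpha|\le Cn\alpha^{-2}\log^2(2n/\alpha)$, such that every test matrix $X$ has some $V\in\mathcal V_\alpha$ satisfying*
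$$\big|\|X^\top w\|-\|V^\top w\|\big|\le\alpha\|w\|_1\qquad\text{for all }w\in\mathbb R^N.\tag{1}$$
*Moreover, (1) implies $\|XX^\top-VV^\top\|_\infty\le4\alpha$.*

The proof, in Appendix A.3, is a random projection followed by rounding. Rounding is discontinuous, so a rule cannot use it. The next lemma is a continuous substitute.

**Lemma 2.** *For $0<\alpha<1$ there is a continuous map $\Psi:\mathcal K\to\operatorname{conv}\mathcal K$ with $\|\Psi(K)-K\|_\infty\le\alpha$ for all $K$. For every $0<\beta<1$, its image has a $\beta$-net in $\|\cdot\|_\infty$ of size at most*
$$\exp\big(Cn\alpha^{-2}\log^C(2n/(\alpha\beta))\big).$$

The dependence on $\beta$ is only logarithmic, which will permit a union bound over all outputs of $\Psi$.

**Proof sketch:** We improve an approximation of $K$ in $\ell_q$, with $q\approx\log N$. Each round sends the current error to Hilbert space by the Mazur map and records a short code for it. Moving a fraction $1/q$ of the way toward any Gram matrix with nearly the same code shrinks the error by a factor $1-\Omega(1/q)$. See Appendix A.4. ∎

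**Step 2B.** Fix a scale $s>0$, and put $\bar s=1+s$ and $\phi(t)=t/(1+t)^2$. For a matrix $V$ with $N$ unit rows and a probability vector $p$, define
$$\Sigma^V_p=V^\top PV,\qquad F^V_p=\phi(s\Sigma^V_p).$$
The filter $F_p^V$ keeps the directions whose variance under $p$ is about $1/s$.

**Definition 2.** A matrix $Z\in\mathbb R^{N\times k_1}$ is *$\gamma$-realizable for $(V,p)$* at scale $s$ if some matrix $B$, called a witness, satisfies
$$\|B\|_F\le2\sqrt{\bar s},\qquad \max_i\big|\|B^\top v_i\|^2-\|F^V_pv_i\|^2\big|\le\gamma,\qquad\|P^{1/2}(VB-Z)\|_F\le\gamma .$$

In words, $Z$ is close on average to a linear image of the data that gives every point its filtered norm.

**Lemma 3.** *Let $U,V$ have $N$ unit rows, with $\|UU^\top-VV^\top\|_\infty\le\delta/\sqrt{\bar s}$. Let $G$ have $k_1\ge C\delta^{-6}\log^2(2N)$ columns and independent $N(0,1/k_1)$ entries. With probability at least $1-\exp(-\delta^2\bar sk_1/2)$, the matrix $UF^U_pG$ is $C\delta$-realizable for $(V,p)$ for every $p$ simultaneously.*

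**Proof sketch:** For a fixed $p$, a coupling gives realizability with probability $1/2$. The map $G\mapsto P^{1/2}UF_p^UG$ is $\bar s^{-1/2}$-Lipschitz, so Gaussian concentration puts a factor $\bar s$ in the exponent. This pays for a union bound over all $p$ supported on about $\bar s$ samples, and these approximate every other $p$. See Appendix A.5. ∎

The next lemma, proved in Appendix A.6, passes from a net point back to the data.

**Lemma 4.** *Suppose (1) holds with $\alpha\le\delta/\sqrt{\bar s}$, and let $\gamma\le1$. If $Z$ is $\gamma$-realizable for $(V,p)$, then it is $(\gamma+C\delta)$-realizable for $(X,p)$.*

**Step 2C.** We can now build $m$ runs at one scale.

**Lemma 5.** *Let $0<s\le N/\delta^2$, $1\le m\le n$ and $k_1\ge(n/m)(\delta^{-1}\log 2n)^C$. There are continuous maps $Z_{s,j}(X,p)\in\mathbb R^{N\times k_1}$, $j=1,\dots,m$, with the following property. For every $X$, all but at most $\delta m$ indices $j$ are such that $Z_{s,j}(X,p)$ is $C\delta$-realizable for $(X,p)$ for every $p$.*

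*Proof.* Set $\alpha=\delta/(6\sqrt{\bar s})$ and $\beta=\delta^2/(144\,\bar s^2N^2m)$. Take $\Psi$ from Lemma 2 and let $\tilde X=\Psi(XX^\top)^{1/2}$, which has unit rows. Draw independent $N\times k_1$ Gaussian matrices $G_j$ as in Lemma 3, and define
$$Z_{s,j}(X,p)=\tilde XF^{\tilde X}_pG_j .$$

Let $\mathcal U$ consist of the square roots of the points in the $\beta$-net of Lemma 2. Consider the pairs $(U,V)\in\mathcal U\times\mathcal V_\alpha$ that satisfy the hypothesis of Lemma 3. Their number is at most
$$\exp\big(Cn\bar s\,\delta^{-2}\log^C(2n/\delta)\big).$$
For one pair, the probability that the conclusion of Lemma 3 fails for more than $\delta m$ indices is at most
$$2^m\exp(-\delta^3\bar s\,mk_1/2).$$
Both exponents contain the factor $\bar s$. By the assumption on $k_1$, with probability at least $3/4$ no pair has more than $\delta m$ failures. By Markov's inequality, $\sum_j\|G_j\|_F^2\le4mN$ with probability at least $3/4$. Fix $G_1,\dots,G_m$ with both properties.

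Given $X$, choose $V$ by Lemma 1, and choose $U\in\mathcal U$ with $\|U^2-\tilde X^2\|_\infty\le\beta$. Then $\|UU^\top-VV^\top\|_\infty\le\beta+5\alpha\le6\alpha$, so $(U,V)$ is one of our pairs. Also $\|U-\tilde X\|\le\|U^2-\tilde X^2\|^{1/2}\le\sqrt{N\beta}$.

Since $\phi(t)=(1+t)^{-1}-(1+t)^{-2}$, the resolvent identity shows that $W\mapsto W\phi(sW^\top W)$ is $(1+6s)$-Lipschitz on the unit ball of the operator norm. Applying this to $P^{1/2}\tilde X$ and $P^{1/2}U$ gives
$$\|P^{1/2}(Z_{s,j}(X,p)-UF^U_pG_j)\|_F\le6\bar s\sqrt{N\beta}\cdot2\sqrt{mN}=\delta .$$
So for all but at most $\delta m$ indices, $Z_{s,j}(X,p)$ is $C\delta$-realizable for $(V,p)$ for every $p$. Lemma 4 completes the proof. ∎

**Step 3: Combining the scales.** Let $\eta=\varepsilon/23$. Let $\mathcal S$ be the set of integer powers of $e^\eta$ in $[\eta,N/\eta^2]$, and put
$$L=|\mathcal S|,\qquad R^2=24\eta\sum_{s\in\mathcal S}\bar s,\qquad T=\lceil\eta^{-1}\log_2N\rceil .$$
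Apply Lemma 5 at every $s\in\mathcal S$ with $\delta=\eta/(C'L)$ and the least permitted $k_1$. Choose the constant $C'\ge1$ so large that the realizability error is at most $\gamma=\eta/(6L)$.

---

**Algorithm 1: Rule $j$.** Input: a test matrix $X$.

1. Let $p$ be uniform on $\{1,\dots,N\}$.
2. For $t=1,\dots,T$:
   - Form $Z=\sqrt{6\eta}\,[Z_{s,j}(X,p)]_{s\in\mathcal S}$ by placing the blocks side by side.
   - Let $B_t$ minimize $\|P^{1/2}(XB-Z)\|_F^2+(\eta/R)^2\|B\|_F^2$ subject to $\|B^\top x_i\|^2\le1+2\eta$ for all $i$.
   - Set $\ell_{t,i}=1-\|B_t^\top x_i\|^2/(1+2\eta)$. Multiply each $p_i$ by $2^{\ell_{t,i}}$ and renormalize.
3. Return $A_j=(T(1+2\eta))^{-1/2}\,[B_1\ \cdots\ B_T]^\top$.

---

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for both problems and every $d$. Let $0<\varepsilon\le1/4$, $1\le m\le n$, $\kappa=(\varepsilon^{-1}\log_2n)^C$ and $k\ge\kappa n/m$. Then there are $m$ rules with target dimension $k$ such that, on every data set, at least $(1-\varepsilon)m$ of them satisfy*
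$$1-\varepsilon\le\|A_jx_i\|^2\le1\qquad\text{for all }i .$$

*Proof.* Algorithm 1 has target dimension $TLk_1\le\kappa n/m$. We pad its output with zero rows.

*Continuity.* Each program is strongly convex, so it has a unique minimizer. Comparison with $B=0$ shows that the minimizer is locally bounded as a function of $(X,p)$. Let $(X^{(a)},p^{(a)})\to(X,p)$. Any limit point of the minimizers is feasible for $X$. Any $B$ feasible for $X$ is the limit of matrices $c_aB$ feasible for $X^{(a)}$, with $c_a\to1$. Hence every limit point is the minimizer at $(X,p)$. All steps are therefore continuous, on all inputs.

*The filters sum to one.* Put $\Phi(t)=6\eta\sum_{s\in\mathcal S}\phi(st)^2$. The function $u\mapsto6\phi(e^u)^2$ has integral $1$ and total variation $3/4$, so its Riemann sums of mesh $\eta$ lie in $[1-\eta,1+\eta]$. If $\eta/N\le t\le1$, the scales outside $\mathcal S$ contribute at most $12\eta^2\le\eta$, because $\phi(x)\le\min\{x,1/x\}$. Thus
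$$\Phi\le1+\eta\ \text{ on }[0,\infty),\qquad\Phi\ge1-2\eta\ \text{ on }[\eta/N,1].$$

*One round.* Fix $X$. All but at most $L\delta m\le\varepsilon m$ indices satisfy the conclusion of Lemma 5 at every scale. Fix such an index $j$ and any $p$. Let $B_s^*$ be the witnesses, $B^*=\sqrt{6\eta}\,[B^*_s]_{s\in\mathcal S}$ and $\Sigma=\Sigma_p^X$. Then
$$\|B^*\|_F\le R,\qquad\big|\|B^{*\top}x_i\|^2-x_i^\top\Phi(\Sigma)x_i\big|\le\eta,\qquad\|P^{1/2}(XB^*-Z)\|_F\le\eta .$$
So $B^*$ is feasible and has objective value at most $2\eta^2$.

The matrix $\Sigma$ has trace $1$ and rank at most $N$, so its eigenvalues below $\eta/N$ sum to at most $\eta$. Therefore
$$\|P^{1/2}XB^*\|_F^2\ge\operatorname{tr}(\Sigma\Phi(\Sigma))-\eta\ge1-4\eta .$$
The minimizer satisfies $\|P^{1/2}X(B_t-B^*)\|_F\le(1+\sqrt2)\eta$, which gives $\|P^{1/2}XB_t\|_F^2\ge1-13\eta$. Hence $\sum_ip_i\ell_{t,i}\le15\eta$ in every round.

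*All rounds.* We have $\ell_{t,i}\in[0,1]$, so $2^{\ell_{t,i}}\le1+\ell_{t,i}$. The total unnormalized weight therefore grows by a factor of at most $1+15\eta$ per round. For each $i$ this yields $2^{\sum_t\ell_{t,i}}\le N(1+15\eta)^T$, and so
$$0\le1-\|A_jx_i\|^2=\frac1T\sum_t\ell_{t,i}\le\frac{\log_2N}{T}+22\eta\le\varepsilon.\qquad∎$$

Theorems 1 and 2 give the bounds stated in the abstract. They also determine how much randomness a continuous learner needs.

**Corollary 2.** *Let $\varepsilon\le1/4$ and $2\kappa\le k<\min\{n,d\}$. Consider algorithms that draw $b$ random bits, compute a rule for each value of those bits, and have distortion at most $\varepsilon$ with probability at least $1-\varepsilon$ on every data set. For both problems, the least possible $b$ is*
$$\log_2(n/k)+O\big(\log(\varepsilon^{-1}\log_2 n)\big).$$

*Proof.* Theorem 1 gives $2^b(k+1)>n$. Conversely, apply Theorem 2 with $m$ the least power of two that is at least $\kappa n/k$. ∎

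## 5 Conclusion

For continuous procedures that reduce the dimension, the number of restarts times the target dimension must be about $n$, and this is enough. Reaching this bound requires using the data beyond a distortion loss, since sign-blind procedures do essentially no better than untrained random matrices.

Theorem 2 is an existence result. Its map $\Psi$ uses exponentially large nets, and we do not obtain a polynomial-time implementation. It also requires $k\ge\kappa$. We leave open whether $n\operatorname{polylog}n$ rules can reach the exact JL dimension $O(\varepsilon^{-2}\log n)$.

## References

- [AHK12] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.
- [AK17] N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS 2017.
- [CDPW22] A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk. Optimal stable nonlinear approximation. *Found. Comput. Math.*, 2022.
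- [CMY23] Z. Chase, S. Moran, A. Yehudayoff. Replicability and stability in learning. FOCS 2023.
- [DLS24] N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML 2024.
- [EIO02] L. Engebretsen, P. Indyk, R. O'Donnell. Derandomized dimensionality reduction with applications. SODA 2002.
- [FH88] E. Fadell, S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems*, 1988.
- [Jai26] V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782.
- [JL84] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.
- [KMN11] D. Kane, R. Meka, J. Nelson. Almost optimal explicit Johnson–Lindenstrauss families. RANDOM 2011.
- [KPS25] R. Krauthgamer, N. Petruschka, S. Sapir. The power of recursive embeddings for $\ell_p$ metrics. 2025.
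- [LLP16] P. Landweber, E. Lazar, N. Patel. On fiber diameters of continuous maps. arXiv:1503.07597.
- [LN17] K. G. Larsen, J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. FOCS 2017.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. 1991.
- [NR25] A. Naor, K. Ren. Euclidean embedding, randomized clustering, and Lipschitz extension for finite and doubling subsets of $L_p$ when $p>2$. 2025.
- [PR93] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
- [Ram96] E. Ramos. Equipartition of mass distributions by hyperplanes. *Discrete Comput. Geom.*, 1996.
- [Sma87] S. Smale. On the topology of algorithms, I. *J. Complexity*, 1987.
- [TCT24] N. Tsikouras, C. Caramanis, C. Tzamos. Optimization can learn Johnson Lindenstrauss embeddings. NeurIPS 2024.
- [TPMT25] N. Tsikouras, Y. Pantis, I. Mitliagkas, C. Tzamos. A derandomization framework for structure discovery: applications in neural networks and beyond. arXiv:2510.19382.
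- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. 2018.

## Appendix A: Proofs of Section 4

### A.1 Standard facts

Besides the JL lemma and Kirszbraun's extension theorem, we use the following.

**(F1) Borsuk–Ulam for products** [FH88, Ram96]. Let $f_1,\dots,f_m:(S^r)^m\to\mathbb R^r$ be continuous, with $f_j$ odd in argument $j$ and even in the others. Then the $f_j$ have a common zero.

**(F2) Matrix deviation** [Ver18, Theorem 9.1.1]. Let $\mathcal T$ be the convex hull of $N$ unit vectors and their negatives. If $\Pi$ has $r$ rows and independent $N(0,1/r)$ entries, then $\mathbb E\sup_{z\in\mathcal T}|\|\Pi z\|-\|z\||\le C\sqrt{\log(2N)/r}$.

**(F3) Sign patterns** (Warren; see [PR93]). Any $M$ real polynomials of degree at most $2$ in $r$ variables have at most $(CM)^r$ sign patterns in $\{-,0,+\}^M$.

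**(F4) Maurey's sampling argument** (symmetrization and type 2; see [LT91]). If $q\ge2$, $K$ is fixed, and $\xi_1,\dots,\xi_M$ are independent copies of $\xi$, then
$$\mathbb E\Big\|\frac1M\sum_a\xi_a-\mathbb E\xi\Big\|_q\le2\sqrt{q/M}\,\big(\mathbb E\|\xi-K\|_q^2\big)^{1/2}.$$

**(F5) Gaussian concentration** [LT91]. A standard Gaussian vector lies within distance $t$ of a given closed set of measure at least $1/2$ with probability at least $1-e^{-t^2/2}$.

**(F6) Matrix Chernoff** [Tro12]. Consider $\nu$ independent positive semidefinite matrices of dimension at most $N$, each with mean $I$ and norm at most $\rho$. For $t\le1$, their average is within $t$ of $I$ with probability at least $1-2Ne^{-t^2\nu/(3\rho)}$.

We also need an elementary perturbation bound.

**Lemma 6.** *Let $S\succeq I$ and $\hat S$ be symmetric, and let $\gamma\le1/2$. Suppose that*
$$\|S^{-1/2}(\hat S-S)S^{-1/2}\|\le\gamma,\qquad\|S^{-1/2}b\|_F\le\rho,\qquad\|S^{-1/2}(\hat b-b)\|_F\le\gamma\rho .$$
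*Then $\|S^{1/2}(\hat S^{-j}\hat b-S^{-j}b)\|_F\le C\gamma\rho$ for $1\le j\le4$.*

*Proof.* The matrix $Q=S^{1/2}\hat S^{-1}S^{1/2}$ satisfies $\|Q-I\|\le2\gamma$, and
$$S^{1/2}\hat S^{-j}\hat b=Q(S^{-1}Q)^{j-1}S^{-1/2}\hat b.$$
Replace each $Q$ by $I$ and then $\hat b$ by $b$, one at a time, using $\|S^{-1}\|\le1$. ∎

### A.2 Proof of Theorem 1

View $\mathbb R^{k+1}$ as a subspace of $\mathbb R^d$, and let $\tau=1/(2\sqrt{k+1})$. For $z\in S^k$ and $1\le i\le k+1$, let $\xi_i(z)$ be the unit vector in the direction
$$z_iz+(\tau-|z_i|)_+e_i .$$
This vector has a positive $i$-th coordinate, so $\xi_i$ is well defined and continuous. It is even in $z$. Whenever $|z_i|\ge\tau$, we have $\xi_i(z)=\operatorname{sgn}(z_i)z$. Every $z$ has a coordinate with $|z_i|>\tau$.

Given $(z^1,\dots,z^m)\in(S^k)^m$, let $X$ consist of the vectors $x_{j,i}=\xi_i(z^j)$, padded with copies of $e_1$ to $n$ vectors. Then $X$ is even in each $z^j$.

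**(a)** Apply (F1) to $f_j=A_j(X)z^j$. At a common zero, $A_j(X)$ annihilates $z^j$, and one of $\pm z^j$ is a data point.

**(b)** Put $\pi_0=0$ and $\pi_a=\rho_ax_a$, where $\rho_1,\dots,\rho_n\in[1,1.1]$ are fixed and distinct. These points are distinct. Translate the output of rule $j$ so that the image of $\pi_0$ is zero. Write $y_1,\dots,y_{k+1}$ for its images of the points in group $j$, and index their radii in the same way. Set
$$f_j=\sum_i\omega_iy_i,\qquad\omega_i=\operatorname{sgn}(z^j_i)\,(|z^j_i|-\tau)_+ .$$
By (F1), all the $f_j$ vanish at some point.

Suppose rule $j$ has distortion at most $1/4$ there. Then $y_i\neq0$ for all $i$. If $\omega_i\omega_l>0$, the two input points lie on the same ray, and
$$2\langle y_i,y_l\rangle\ge\tfrac34(\rho_i^2+\rho_l^2)-\tfrac54(\rho_i-\rho_l)^2>0 .$$
If $\omega_i\omega_l<0$, they lie on opposite rays, and
$$2\langle y_i,y_l\rangle\le\tfrac54(\rho_i^2+\rho_l^2)-\tfrac34(\rho_i+\rho_l)^2<0 .$$
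Some $\omega_i$ is nonzero, so $\|f_j\|^2=\sum_{i,l}\omega_i\omega_l\langle y_i,y_l\rangle>0$, a contradiction.

**(c)** Split the rules into sets $J_1,\dots,J_n$ of size at most $\lceil m/n\rceil$. On $(S^{d-1})^n$, apply (F1) to $f_i=(A_j(X)x_i)_{j\in J_i}$, padded with zeros to lie in $\mathbb R^{d-1}$. ∎

**Tightness of (c).** Let $t=\lceil m/n\rceil$ and $k\ge C\varepsilon^{-2}(1+d/t)\log(2md/\varepsilon)$. Draw $m$ matrices with independent $N(0,1/k)$ entries. With probability at least $3/4$, each has squared norm at most $4md$. The probability that some point of an $\varepsilon/(16md)$-net of the sphere is distorted by more than $\varepsilon/2$ under $t$ of them is at most
$$(48md/\varepsilon)^d\,(2me^{-\varepsilon^2k/32})^t<1/2.$$
So for some fixed list, every unit vector spoils at most $t-1$ matrices. A data set then spoils at most $n(t-1)<m$ of them.

### A.3 Proof of Lemma 1

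By (F2) with $r=\lceil C\alpha^{-2}\log(2N)\rceil$, some $\Pi$ satisfies $|\|\Pi X^\top w\|-\|X^\top w\||\le(\alpha/3)\|w\|_1$ for all $w$. Normalizing $\Pi x_i$ moves it by at most $\alpha/3$. The normalized vectors are the test vectors of a data set in $\mathbb R^r$. It therefore suffices to approximate all test matrices in dimension $r$ to within $\alpha/3$ in each row.

For the norm problem, a product of nets of the sphere does this with $(9/\alpha)^{rn}$ matrices.

For the distance problem, take a grid of mesh $\alpha/(3\sqrt r)$ in $[0,1]$. For $\Delta=\pi_i-\pi_l$, the signs of $\Delta_a$ and of $\Delta_a^2-t^2\|\Delta\|^2$, over grid points $t$, determine $\Delta_a/\|\Delta\|$ up to the mesh. In total these are at most $(2n/\alpha)^C$ polynomials in $(n+1)r$ variables. Keep one test matrix per sign pattern and apply (F3).

Finally, (1) with $w=e_i-e_l$ shows that $\|x_i-x_l\|^2$ and $\|v_i-v_l\|^2$ differ by at most $8\alpha$. The inner products then differ by at most $4\alpha$. ∎

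### A.4 Proof of Lemma 2

Let $q=2\log_2N\ge2$, so that $\|\cdot\|_\infty\le\|\cdot\|_q\le2\|\cdot\|_\infty$ on $N\times N$ matrices. The set $\mathcal K$ has $\ell_q$-diameter at most $4$.

**The Mazur map.** Apply $\theta(a)=\operatorname{sgn}(a)|a|^{q/2}$ entrywise. It sends the unit ball of $\ell_q$ into that of $\ell_2$. It is $q/2$-Lipschitz there, by Hölder's inequality applied to its derivative. We claim that for real $a,b$,
$$|a-b/q|^q\le\tfrac12|a|^q+25(\theta(a)-\theta(b))^2.\tag{2}$$
This is clear for $a=0$. Otherwise scale so that $a=1$, and consider four cases.

- If $b<0$, the left side is at most $e\max\{1,|b|^q\}\le e(1-\theta(b))^2$.
- If $0\le b<0.7$, the left side is at most $1$, and $1-\theta(b)\ge0.3$.
- If $0.7\le b\le q$, the left side is at most $e^{-0.7}<1/2$.
- If $b>q$, the left side is at most $\theta(b)^2\le4(\theta(b)-1)^2$.

Summing (2) over the entries gives
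$$\|u\|_q\le1,\quad\|\theta(u)-\theta(u')\|_2\le0.1\quad\Longrightarrow\quad\|u-u'/q\|_q\le0.75^{1/q}.\tag{3}$$

**The induction.** Put $r_t=4\cdot0.9^{t/q}$ and $D=\lceil Cn\alpha^{-2}\log^7(2n/\alpha)\rceil$. We construct a continuous code $a_t:\mathcal K\to[-1,1]^{tD}$ and a decoder $\psi_t:\mathbb R^{tD}\to\operatorname{conv}\mathcal K$. The decoder is $\Lambda_t$-Lipschitz from $\ell_\infty$ to $\ell_q$, with $\Lambda_t\ge1$. Writing $c_t=\psi_t\circ a_t$, we maintain two properties for every $K\in\mathcal K$:

1. $\|K-c_t(K)\|_q\le r_t$.
2. $c_t(K)$ is the mean of a finitely supported random $\xi\in\mathcal K$ with $\mathbb E\|\xi-K\|_q^2\le12r_t^2$.

Start with $c_0$ equal to a fixed element of $\mathcal K$ and $\Lambda_0=1$. Suppose the construction has reached step $t$ and that $r_t>\alpha$.

**Extending the code.** Let $u(K)=(K-c_t(K))/r_t$. By property 2 and (F4), $c_t(K)$ is within $r_t/(1000q)$ of an average of $\lceil Cq^3\rceil$ elements of $\mathcal K$. Round these elements, and $K$ itself, to an $\alpha/(1000q)$-net in $\ell_q$ supplied by Lemma 1. It follows that $\{\theta(u(K)):K\in\mathcal K\}$ has a $0.01$-net in $\ell_2$ whose size has logarithm $O(n\alpha^{-2}\log^7(2n/\alpha))$. This bound does not grow with $t$.

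The JL lemma maps this net into $\mathbb R^D$, multiplying each distance by a factor in $[1/2,1]$. Extend that map by Kirszbraun's theorem to a $1$-Lipschitz map $J$ on the whole space, translated so that $J(0)=0$. Passing through the nearest net points, for $u=u(K)$ and $u'=u(K')$ we get
$$\|\theta(u)-\theta(u')\|_2\le0.06+2\|J(\theta(u))-J(\theta(u'))\|_2 .$$
Define $a_{t+1}(K)=\big(a_t(K),J(\theta(u(K)))\big)$.

Put $\beta_t=\alpha/(100D\Lambda_t)$, and call $K'$ a *neighbor* of $K$ if $\|a_{t+1}(K)-a_{t+1}(K')\|_\infty\le\beta_t$. For a neighbor, (3) applies. We also have $\|c_t(K)-c_t(K')\|_q\le r_t/100$, and hence $\|K-K'\|_q\le3r_t$. The identity
$$K-(1-\tfrac1q)c_t(K)-\tfrac1qK'=r_t(u-\tfrac1qu')-\tfrac1q\big(c_t(K')-c_t(K)\big)$$
now gives
$$\big\|K-(1-\tfrac1q)c_t(K)-\tfrac1qK'\big\|_q\le r_t\big(0.75^{1/q}+0.01/q\big)\le r_{t+1}.\tag{4}$$

**Extending the decoder.** Consider the grid $(\beta_t/2)\mathbb Z^{(t+1)D}$. Label each vertex by an element of $\mathcal K$ whose code is within $\beta_t/2$ of it in $\ell_\infty$, if one exists, and by an arbitrary element otherwise. Let $\chi$ interpolate the labels multilinearly. Then $\chi$ is $8(t+1)D/\beta_t$-Lipschitz, and $\chi(a_{t+1}(K))$ is a convex combination of neighbors of $K$. Set
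$$\psi_{t+1}(a,b)=(1-\tfrac1q)\psi_t(a)+\tfrac1q\chi(a,b).$$
Property 1 follows from (4) by convexity. Property 2 follows from
$$(1-\tfrac1q)\,12r_t^2+\tfrac1q\,9r_t^2=12r_t^2\,(1-\tfrac1{4q})\le12r_{t+1}^2 .$$
We may take $\Lambda_{t+1}=\Lambda_t\,(1+800(t+1)D^2/\alpha)$.

**Conclusion.** Stop at the first $t$ with $r_t\le\alpha$, so that $t=O(q\log(4/\alpha))$, and let $\Psi=c_t$. Its image lies in a $\Lambda_t$-Lipschitz image of $[-1,1]^{tD}$, so it has a $\beta$-net of size $(C\Lambda_t/\beta)^{tD}$. Since $\log\Lambda_t=O(t\log(2n/\alpha))$, this is the stated bound. ∎

### A.5 Proof of Lemma 3

Write $Z_p=UF^U_pG$ and $g(t)=\sqrt t\,\phi(st)$.

**Amplification.** On $[0,1]$ we have $\bar s\,g(t)^2=t\phi(st)^2+st\,\phi(st)^2\le1$. So $G\mapsto P^{1/2}Z_p$ is $\bar s^{-1/2}$-Lipschitz in the Frobenius norm, for every $p$. Realizability is a closed condition on $G$, because witnesses range over a compact set. By (F5):

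> (∗) If, with probability at least $1/2$, $Z_p$ is $\gamma$-realizable for $(V,p)$ for all $p$ in a given set, then the same holds with $\gamma+\delta$ in place of $\gamma$ with probability at least $1-e^{-\delta^2\bar sk_1/2}$.

It therefore suffices to prove the lemma with probability $1/2$.

**One weight vector.** Fix $p$. Let $H_U=P^{1/2}UU^\top P^{1/2}$, and define $H_V$ likewise. Then
$$\|H_U-H_V\|_F\le\|UU^\top-VV^\top\|_\infty\le\delta/\sqrt{\bar s}.$$
The function $x^{3/2}/(1+x)^2$ is $1$-Lipschitz on $[0,\infty)$, so $g$ is $\sqrt s$-Lipschitz. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm, as one sees by expanding in the two eigenbases. Thus $\|g(H_U)-g(H_V)\|_F\le\delta$.

Let $\Xi$ and $G'$ be further matrices with independent $N(0,1/k_1)$ entries. Comparing covariances shows that $P^{1/2}Z_p$ has the law of $g(H_U)\Xi$, and that $P^{1/2}VF^V_pG'$ has the law of $g(H_V)\Xi$. Couple $G,G',\Xi$ so that both are equalities, and let $B=F^V_pG'$. Then
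$$\mathbb E\|P^{1/2}(VB-Z_p)\|_F^2\le\delta^2,\qquad\mathbb E\|B\|_F^2=\operatorname{tr}\phi(s\Sigma^V_p)^2\le s/4 .$$
Each $\|B^\top v_i\|^2$ is distributed as $\|F^V_pv_i\|^2\chi^2_{k_1}/k_1$. By Markov's inequality and the chi-squared tail bound, $B$ witnesses $4\delta$-realizability with probability at least
$$1-\tfrac1{16}-\tfrac1{16}-2Ne^{-\delta^2k_1/8}\ge\tfrac12.$$
By (∗), $Z_p$ is $5\delta$-realizable with probability at least $1-e^{-\delta^2\bar sk_1/2}$.

**Sparse weight vectors.** Let $\nu=\lceil C\bar s\delta^{-4}\log(2N)\rceil$. There are at most $N^\nu$ empirical distributions $\hat p$ of $\nu$ indices. By the assumption on $k_1$ and a union bound, the following both hold with probability at least $1/2$:

- $Z_{\hat p}$ is $5\delta$-realizable for $(V,\hat p)$ for every such $\hat p$;
- $\|G^\top u_i\|\le2$ for all $i$.

Fix such a $G$. We show that it works for every $p$.

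**General weight vectors.** Given $p$, stack $\zeta_i=(u_i,v_i)$ and set
$$\Gamma=\sum_ip_i\zeta_i\zeta_i^\top,\qquad S=I+s\Sigma^U_p,\qquad b=s\Sigma^U_pG .$$
Hats denote the same quantities for $\hat p$. Draw $\hat p$ by sampling $\nu$ indices independently from $p$.

Apply (F6), on the span of the $\zeta_i$, to the matrices
$$(\Gamma+I/\bar s)^{-1/2}(\zeta_i\zeta_i^\top+I/\bar s)(\Gamma+I/\bar s)^{-1/2},$$
which have mean $I$ and norm at most $2\bar s+1$. Also $\mathbb E\|\hat b-b\|_F^2\le4s^2/\nu$. Hence some $\hat p$ satisfies
$$\pm(\hat\Gamma-\Gamma)\preceq\delta^2(\Gamma+I/\bar s),\qquad\|\hat b-b\|_F\le\delta\sqrt s.\tag{5}$$
Let $B$ be the witness for this $\hat p$. We check that it is also a witness for $p$.

We have $F^U_pG=S^{-2}b$ and $\|S^{-1/2}b\|_F\le\sqrt s\,\|P^{1/2}UG\|_F\le2\sqrt s$. The same statements hold with hats, so $\|F^U_{\hat p}G\|_F\le2\sqrt s$. The $U$-block of (5) gives $\pm(\hat S-S)\preceq\delta^2S$. By Lemma 6,
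$$\|P^{1/2}(Z_{\hat p}-Z_p)\|_F\le s^{-1/2}\|S^{1/2}(\hat S^{-2}\hat b-S^{-2}b)\|_F\le C\delta .$$
Let $E$ be the matrix obtained by stacking $-F^U_{\hat p}G$ on top of $B$, so that $\|E\|_F^2\le8\bar s$. By (5),
$$(1-\delta^2)\|P^{1/2}(VB-Z_{\hat p})\|_F^2=(1-\delta^2)\operatorname{tr}(E^\top\Gamma E)\le\operatorname{tr}(E^\top\hat\Gamma E)+8\delta^2\le33\delta^2 .$$
Together these give $\|P^{1/2}(VB-Z_p)\|_F\le C\delta$.

Finally, apply Lemma 6 to $I+s\Sigma^V_p$ and $I+s\Sigma^V_{\hat p}$, with $b=\hat b=v_i$ and $j=1,2$, using the $V$-block of (5). This gives $\|F^V_{\hat p}v_i-F^V_pv_i\|\le C\delta$. So $B$ also satisfies the row condition for $p$, with error $C\delta$. ∎

### A.6 Proof of Lemma 4

**Moving the witness.** Inequality (1) compares support functions, and so gives
$$\{Vb:\|b\|\le1\}\subseteq\{Xb:\|b\|\le1\}+[-\alpha,\alpha]^N .$$
Apply this, after scaling, to each column of a witness $B$ for $(V,p)$. We obtain $B'$ with $\|B'\|_F\le\|B\|_F$ and
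$$\|B'^\top x_i-B^\top v_i\|\le\alpha\|B\|_F\le2\delta\qquad\text{for all }i .$$
Since $\|B^\top v_i\|\le2$, the matrix $B'$ is the required witness once we show that
$$\big|\|F^X_px_i\|^2-\|F^V_pv_i\|^2\big|\le C\delta.\tag{6}$$

**Comparing the filtered norms.** Let $W=\sqrt s\,P^{1/2}X$, $S=I+WW^\top$ and $b=Wx_i$. Then $\|S^{-1/2}b\|\le1$ and
$$\|F^X_px_i\|^2=b^\top(S^{-3}-S^{-4})b .$$
Define $\hat S,\hat b$ in the same way from $V$.

For a unit vector $(a,y)\in\mathbb R\times\mathbb R^N$, put $w=ae_i+\sqrt s\,P^{1/2}S^{-1/2}y$. Then $\|w\|_1\le2\sqrt{\bar s}$ and $\|X^\top w\|\le2$. So (1) gives $|\|X^\top w\|^2-\|V^\top w\|^2|\le10\delta$, that is,
$$\big|2a\,y^\top S^{-1/2}(b-\hat b)+y^\top S^{-1/2}(S-\hat S)S^{-1/2}y\big|\le10\delta .$$
The symmetric matrix of this quadratic form has norm at most $10\delta$, and hence so do its blocks. Lemma 6 therefore applies with $\gamma=10\delta$ and $\rho=1$. For $j=3,4$,
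$$\hat b^\top\hat S^{-j}\hat b-b^\top S^{-j}b=\big\langle S^{-1/2}\hat b,\;S^{1/2}(\hat S^{-j}\hat b-S^{-j}b)\big\rangle+\big\langle S^{-1/2}(\hat b-b),\;S^{1/2-j}b\big\rangle,$$
and both terms are $O(\delta)$. This proves (6). ∎
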